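# Minimax Second Order Bounds for Contextual Bandits with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A second order regret bound scales with the total variance $\Lambda$ of the reward noise instead of the horizon. Suppose the mean reward belongs to a class $\mathcal F$ of eluder dimension $d$, and the variances are unknown and change over time. Pacchiano, and independently Jia, Qian, Rakhlin and Wei, proved the bound $\widetilde O(d\sqrt{\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$. We improve both terms. With $L=\min\{d,\log(e|\mathcal F|)\}$, our algorithm has regret
$$\widetilde O\Big(\min\big\{dL^{1/4}\sqrt\Lambda,\ \ dL^{3/4}+(dL)^{3/4}\Lambda^{1/4}+\sqrt{dL\Lambda}\big\}+d\sqrt L\Big).$$
This is never worse than $\widetilde O(\sqrt{dL\Lambda}+dL)$, the rate known for revealed variances, and it is polynomially better when $L$ and $dL/\Lambda$ are large. A matching lower bound shows that it is optimal for all $\Lambda\ge\sqrt L$. When a variance budget is given, we determine the minimax regret for all $\Lambda\ge1$. It has four regimes.

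## 1 Introduction

In a contextual bandit problem a learner repeatedly sees a context, chooses an action and observes a noisy reward. A standard way to generalize across contexts is to assume that the mean reward lies in a known class $\mathcal F$. Russo and Van Roy [9] showed that optimism then has regret $\widetilde O(\sqrt{dT\log|\mathcal F|})$ after $T$ rounds, where $d$ is the eluder dimension of $\mathcal F$.

That guarantee does not improve when the rewards are nearly deterministic. Second order bounds replace $T$ by the total conditional variance $\Lambda$. For $d$-dimensional linear classes, Zhao et al. [15] obtain $\widetilde O(d\sqrt\Lambda+d)$ without knowing the variances. For general classes, bounds of the form $\widetilde O(\sqrt{d\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$ are available when the variances are revealed [7, 14], or when the class models the whole reward distribution [12].

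The closest work assumes only that the mean is realizable. Pacchiano [7] and Jia et al. [5] prove $\widetilde O(d\sqrt{\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$, and [7] conjectures that the leading $d$ can be replaced by $\sqrt d$. Ye et al. [14] allow heavy tails under a fourth moment condition. They obtain the same leading term and an additive term $d\log^{3/4}|\mathcal F|$, for a variant of the eluder dimension. The lower bound in [5] is $\Omega(\sqrt{d\Lambda}+d)$, which leaves the role of $\log|\mathcal F|$ open. For i.i.d. regression, Li and Jun [6] obtain variance adaptivity from a betting loss.

**Contributions.** Let $L=\min\{d,\log(e|\mathcal F|)\}$ and
$$\mathfrak R(d,L,\Lambda)=\min\big\{dL^{1/4}\sqrt\Lambda,\ \ dL^{3/4}+(dL)^{3/4}\Lambda^{1/4}+\sqrt{dL\Lambda}\big\}.$$
Under the assumptions of [7] we prove the upper bound $\widetilde O(\mathfrak R+d\sqrt L)$ and the lower bound $\widetilde\Omega(\mathfrak R)$. The term $d\sqrt L$ is dominated by $\mathfrak R$ when $\Lambda\ge\sqrt L$, and it can be removed when a budget $\Lambda\ge 1$ is known. The table compares the rates when $\log|\mathcal F|\le d$.

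| Total variance | Bound of [5, 7] | Conjectured in [7] | Minimax rate $\mathfrak R$ |
|---|---|---|---|
| $1\le\Lambda\le L$ | $dL$ | $dL$ | $dL^{1/4}\sqrt\Lambda$ |
| $L\le\Lambda\le d$ | $d\sqrt{L\Lambda}$ | $dL$ | $dL^{3/4}$ |
| $d\le\Lambda\le dL$ | $d\sqrt{L\Lambda}$ | $dL$ | $(dL)^{3/4}\Lambda^{1/4}$ |
| $\Lambda\ge dL$ | $d\sqrt{L\Lambda}$ | $\sqrt{dL\Lambda}$ | $\sqrt{dL\Lambda}$ |

Thus the conjectured bound is valid, but it is the minimax rate only in the last row. Since $L\le d$, our upper bound also covers infinite classes with no covering assumption. Taking $L=\Lambda=d$ gives regret $d^{7/4}$, so the linear rate $d\sqrt\Lambda+d$ does not extend to general classes.

We use several existing ideas:

- the greedy partition into independent subsequences [9];
- defensive forecasting [3, 11] and Catoni's polynomial $1+x+x^2/2$ [2];
- experts indexed by short advice, and sequential covers [1, 10];
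- Maurey's principle that $\ell_1$ balls have sparse $\ell_2$ approximations [8];
- the safe-action lower bound of [5], and soft covering [4, 13].

The new step in the upper bound is to turn an $\ell_1$ error bound into a description of $f_\star$ shorter than $\log|\mathcal F|$, and then to test with these descriptions. The lower bound shows that this step cannot be improved.

## 2 Problem Definition

At round $t$ the environment presents a context $x_t$, which may depend on the past and on the true reward function. The learner chooses $a_t$ and observes $r_t$. We write $z_t=(x_t,a_t)$, and $\mathbb E_t$ conditions on everything that precedes $r_t$. Let $\sigma_t^2=\mathrm{Var}_t(r_t)$ and $\Lambda=\sum_{t\le T}\sigma_t^2$. The learner never sees these variances.

**Assumption 2.1 (Realizability).** The learner knows a class $\mathcal F$ containing a function $f_\star$ with $\mathbb E_t[r_t]=f_\star(z_t)$ for all $t$.

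**Assumption 2.2 (Boundedness).** The rewards and the functions in $\mathcal F$ take values in $[0,1]$.

The range $[-B,B]$ of [7] reduces to this one by an affine change. As usual, we take all selections made by the algorithm to be measurable. The regret is
$$\mathrm{Regret}(T)=\sum_{t\le T}\Big(\sup_a f_\star(x_t,a)-f_\star(z_t)\Big).$$

**Definition 2.1 (Eluder dimension [9]).** An *$\epsilon$-eluder sequence* is a list of triples $(z_i,f_i,f_i')$ with $f_i,f_i'\in\mathcal F$ such that, for every $i$,
$$|f_i(z_i)-f_i'(z_i)|>\epsilon\qquad\text{and}\qquad\sum_{j<i}(f_i(z_j)-f_i'(z_j))^2\le\epsilon^2 .$$
The dimension $d_{\rm eluder}(\mathcal F,\epsilon)$ is the greatest length of an $\epsilon'$-eluder sequence with $\epsilon'\ge\epsilon$.

Subsequences of eluder sequences are eluder sequences. We set $d=\max\{1,d_{\rm eluder}(\mathcal F,1/T)\}$ and $L=\min\{d,\log(e|\mathcal F|)\}$. The symbol $\lesssim$ hides universal constants. In upper bounds, $\widetilde O$ hides only powers of $\log(2T/\delta)$.

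**Theorem 2.1 (Simplified).** For every $\delta\in(0,1)$ there is an algorithm such that, with probability at least $1-\delta$, simultaneously for all $T$,
$$\mathrm{Regret}(T)\le\widetilde O\big(\mathfrak R(d,L,\Lambda)+d\sqrt L\big).$$

In Sections 3–5 the horizon $T\ge2$ is a fixed power of two. We use
$$\alpha=1/T,\qquad \mathcal D=\{\alpha,2\alpha,4\alpha,\dots,1\},\qquad D=1+d\log_2T,\qquad\lambda=7\log(2T)+\log(1/\delta).$$

## 3 Layers and Interval Experts

After choosing $a_t$ and before seeing $r_t$, our algorithm forecasts a mean $\mu_t\in[0,1]$ and a variance $v_t\in[0,\mu_t(1-\mu_t)]$. Write $\Delta_t^f=f(z_t)-\mu_t$ and $\Delta_t^\star=\Delta_t^{f_\star}$. This section builds the experts against which the forecasts are tested.

For a set $S$ of rounds let $\|g\|_S^2=\sum_{t\in S}g(z_t)^2$. We say that $S$ *controls* $z$ if
$$|f(z)-f'(z)|\le2\max\{\|f-f'\|_S,\alpha\}\qquad\text{for all }f,f'\in\mathcal F .$$

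**Lemma 3.1.** If no element of $S$ after the first is controlled by its predecessors in $S$, then $|S|\le D$.

For each $\nu\in\mathcal D$ we keep a *stack* of initially empty *layers* $S_{\nu,1},S_{\nu,2},\dots$. Let $j_t(\nu)$ be the least $j\ge1$ for which $S_{\nu,j}\cap[t-1]$ is empty or does not control $z_t$. For $j\geq 0$ define
$$A_{\nu,j}=\{t:j_t(\nu)>j\}.$$
Whether $t\in A_{\nu,j}$ is known before the forecast.

After the forecast, let $\nu_t$ be the least element of $\mathcal D$ with $\nu_t\ge v_t+\alpha$. We add $t$ to layer $j_t(\nu_t)$ of stack $\nu_t$, and call $j_t(\nu_t)$ the *depth* of $t$. Each layer has at most $D$ rounds by Lemma 3.1. Also $S_{\nu,i}\subseteq A_{\nu,j}$ for $i>j$, $A_{\nu,0}=[T]$, and $A_{\nu,T}=\emptyset$. We put $S_{\nu,0}=\emptyset$.

**Lemma 3.2 (Sequential cover).** There are $N$ rules, each mapping $(z_1,\dots,z_t)$ to a closed subinterval of $[0,1]$ of length at most $2\alpha$, with
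$$\log N\le\min\{\log|\mathcal F|,\ D\log(T^2+1)\}.$$
For every $f\in\mathcal F$ and every $z_1,\dots,z_T$, one of the rules contains $f(z_t)$ at every round $t$.

Let $H=\log N+\lambda=\widetilde O(L)$. An *expert* $e$ has a cost $c(e)$ and an active set $A(e)=A_{\nu,j}$, where $\nu\in\mathcal D$ and $0\le j\le T$. Before each forecast it announces an interval $I_t^e$, equal to $[0,1]$ if $t\notin A(e)$. For each $(\nu,j)$ there are two kinds of expert.

- **Cover experts.** There is one for each rule of Lemma 3.2. It follows that rule on active rounds and has cost $H$.
- **Sparse experts.** There is one for each $\rho\in\mathcal D$ and $h\in(\alpha^2\mathbb Z\cap[-1,1])^T$. Its cost is $\lambda(1+\|h\|_0)$, where $\|h\|_0$ counts nonzero entries. On active rounds it announces the smallest closed interval containing
$$\Big\{f(z_t):f\in\mathcal F,\ \sum_{s\in S_{\nu,j},\,s<t}(\Delta_s^f-h_s)^2\le\rho^2\Big\},$$
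or $[0,1]$ if this set is empty.

Let $u_t^e$ be the signed distance from $\mu_t$ to $I_t^e$, so that $\mu_t+u_t^e$ is the point of $I_t^e$ closest to $\mu_t$. We say that $e$ *covers $f$ through $n$* if $f(z_t)\in I_t^e$ for all $t\le n$.

For $\tau>0$ let $\phi_\tau(x)=x^2/(\tau+|x|)$, and let $\phi_0(x)=|x|$. These functions are $1$-Lipschitz and increasing in $|x|$, and they satisfy $\phi_\tau(x-y)\le4\phi_\tau(x)+4\phi_\tau(y)$. The next lemma says that a function close to the forecasts on one layer has a cheap description on all deeper layers.

**Lemma 3.3 (Compression).** Let $1\le j\le T$, $a>0$ and $\tau\ge0$, and suppose $\sum_{t\in S_{\nu,j}\cap[n]}\phi_\tau(\Delta_t^f)\le a$. For every $\rho\in\mathcal D$ with $\rho^2\ge8a\tau$, some sparse expert $e$ with $A(e)=A_{\nu,j}$ covers $f$ through $n$ and satisfies
$$c(e)\le\lambda(1+16a^2/\rho^2),\qquad |u_t^e|\ge|\Delta_t^f|-4\rho\quad\text{for } t\in A_{\nu,j}\cap[n].$$

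The three lemmas are proved in Appendix B.

## 4 Second Order Optimism with Forecast Variances

Each expert has three *stakes*,
$$s_t=\mathbf 1\{t\in A(e)\},\qquad s_t=\frac{u_t^e}{v_t+\alpha+|u_t^e|},\qquad s_t=\frac{u_t^e}{\alpha+|u_t^e|}.$$
They lie in $[-1,1]$ and are continuous in $(\mu_t,v_t)$. Put $y_t=r_t-\mu_t$. For each stake the expert places the *bets*
$$K_t^\pm=1\pm\frac{s_t^2(y_t^2-v_t)}4,\qquad K_t^\eta=\frac{1+\eta s_ty_t+\eta^2s_t^2y_t^2/2}{1+\eta^2s_t^2v_t/2},$$
where $\eta\in\{1/3\}\cup\{\sqrt{c(e)\rho/\lambda}:\rho\in\mathcal D\}$. All these factors are positive. A bet of expert $e$ starts with capital $\exp(-c(e))$, and its capital is multiplied by its factor in every round. Let $W_t$ be the total capital of all bets after round $t$.

**Lemma 4.1 (Defensive forecast).** We have $W_0\le\delta$. In every round there is a forecast $(\mu_t,v_t)$ such that $W_t\le W_{t-1}$ for all $r_t\in[0,1]$.

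Let $U_n(e)=\lambda+\sum_{t\in A(e)\cap[n]}v_t$. The confidence set $\mathcal G_{n+1}$ consists of those $f\in\mathcal F$ for which every expert $e$ that covers $f$ through $n$ satisfies both
$$\sum_{t\le n}\frac{(u_t^e)^2}{v_t+\alpha+|u_t^e|}\le16\,c(e)\tag{1}$$
and
$$\sum_{t\le n}|u_t^e|\le10\sqrt{c(e)\,U_n(e)}.\tag{2}$$

> **Algorithm 1: Optimism with Compressed Experts**
>
> Input: $\mathcal F$, $T$, $\delta$. Set $\mathcal G_1=\mathcal F$. For $t=1,\dots,T$:
> 1. Observe $x_t$. Choose $a_t$ maximizing $\sup_{f\in\mathcal G_t}f(x_t,a)$ to within $\alpha$, or arbitrarily if $\mathcal G_t=\emptyset$.
> 2. Compute the numbers $j_t(\nu)$ and the intervals $I_t^e$.
> 3. Issue the forecast of Lemma 4.1 and add $t$ to its layer.
> 4. Observe $r_t$, update the capitals and form $\mathcal G_{t+1}$.

Let $w_t=\mathbb E_t[y_t^2]=\sigma_t^2+(\Delta_t^\star)^2$.

**Lemma 4.2 (Calibration).** There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold for every expert $e$, each of its stakes and values of $\eta$, and every $n\le T$. All sums run over $t\le n$.
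$$\sum s_t\Delta_t^\star\le\frac\eta2\sum s_t^2(v_t+w_t)+\frac{2c(e)}\eta,\tag{3}$$
$$\sum s_t^2w_t\le2\sum s_t^2v_t+12c(e),\qquad\sum s_t^2v_t\le2\sum s_t^2w_t+12c(e).\tag{4}$$

**Lemma 4.3 (Validity).** On $\mathcal E$, we have $f_\star\in\mathcal G_t$ for all $t\le T+1$, and $\sum_{t\le T}\nu_t\lesssim\Lambda+H$.

The proofs are in Appendix C.

## 5 Regret Bounds with Unknown Variance

### 5.1 Bounding the Uncertainty Widths

Let $\omega_t=\sup_{f,f'\in\mathcal G_t}|f(z_t)-f'(z_t)|$. Conditions (1) and (2) each bound $\omega_t$ in terms of the depth of $t$.

**Proposition 5.1.** If round $t$ has depth greater than $2m$, where $m\ge1$ is an integer, then
$$\omega_t\lesssim\lambda\Big(\sqrt{H\nu_t/m}+\nu_t^{1/4}(H/m)^{3/4}+H^{3/4}/m\Big).$$

**Proposition 5.2.** There is an integer $i_0\lesssim\lambda^{5/2}\sqrt H$ such that, on $\mathcal E$, for every integer $m\ge1$, every round $t$ of depth greater than $i_0+2m$ satisfies
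$$\omega_t\lesssim\lambda^{3/4}H^{1/4}\sqrt{\Lambda+\lambda^3}\,/\,m .$$

The proofs are in Appendix D. Informally, the exponent $1/4$ arises as follows. The cover experts bound the $\ell_1$ error by $\sqrt{L\Lambda}$, so one of $m$ layers has $\ell_1$ error $a=\sqrt{L\Lambda}/m$. On deeper layers the errors of size $\rho$ can then be located at cost $a^2/\rho^2$. By (2) their $\ell_1$ mass is at most $(a/\rho)\sqrt\Lambda$, so their squared $\ell_2$ mass is at most $a\sqrt\Lambda$ for every $\rho$. Dividing among $m$ further layers gives a squared width of $\sqrt L\,\Lambda/m^2$.

### 5.2 Regret Guarantees for Algorithm 1

**Theorem 5.3.** On $\mathcal E$, Algorithm 1 satisfies both
$$\mathrm{Regret}(T)\le\widetilde O\big(dL^{1/4}\sqrt\Lambda+d\sqrt L\big)$$
and
$$\mathrm{Regret}(T)\le\widetilde O\big(dL^{3/4}+(dL)^{3/4}\Lambda^{1/4}+\sqrt{dL\Lambda}\big).$$

*Proof.* Lemma 4.3 and optimism give $\mathrm{Regret}(T)\le1+\sum_t\omega_t$. There are at most $\lambda$ stacks, so it suffices to sum the widths in one stack $\nu$.

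Its first $i_0+2$ layers contribute at most $D(i_0+2)=\widetilde O(d\sqrt L)$. By Proposition 5.2 and the harmonic sum, the other layers contribute $\widetilde O(dL^{1/4}\sqrt{\Lambda+1})$. This proves the first bound.

For the second, order the $n_\nu$ rounds of the stack by increasing depth. The $i$-th has depth $j\ge i/D$. At most $2D$ rounds have $j\le2$. For the others, apply Proposition 5.1 with $m=\lfloor(j-1)/2\rfloor\ge i/(4D)$. The widths sum to at most a constant times
$$D+\lambda\Big(\sqrt{DH\nu n_\nu}+(DH)^{3/4}(\nu n_\nu)^{1/4}+\lambda DH^{3/4}\Big).$$
Lemma 4.3 gives $\nu n_\nu\lesssim\Lambda+H$. The summand $H$ contributes $\widetilde O(d^{1/2}L+d^{3/4}L)$, which is $\widetilde O(dL^{3/4})$ because $L\le d$. ∎

*Proof of Theorem 2.1.* Play round 1 arbitrarily. For $i\ge1$, run a fresh copy of Algorithm 1 on rounds $2^i,\dots,2^{i+1}-1$ with confidence parameter $\delta/2^i$. The analysis on $\mathcal E$ is pathwise, and Lemma 4.2 holds for every $n$. It therefore applies to every initial segment of a run, with the variance of that segment. By round $T$ at most $\log_2T$ copies have started, each with horizon at most $T$. Adding their bounds proves the theorem. ∎

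**Corollary 5.4 (Known budget).** Suppose the learner knows $\bar\Lambda\ge1$ with $\Lambda\le\bar\Lambda$. Then regret $\widetilde O(\mathfrak R(d,L,\bar\Lambda))$ is achievable with probability at least $1-2\delta$.

*Proof.* In step 1, intersect $\mathcal G_t$ with
$$\Big\{f:\sum_{s<t}(r_s-f(z_s))^2\le2\bar\Lambda+\log(1/\delta)\Big\}.$$
Since $\mathbb E_s\exp((r_s-f_\star(z_s))^2)\le\exp(2\sigma_s^2)$, Ville's inequality shows that $f_\star$ lies in all these sets with probability at least $1-\delta$. Propositions 5.1 and 5.2 do not depend on how actions are chosen, so they remain valid.

Any two members of the new set satisfy $\|f-f'\|^2_{[t-1]}\lesssim\bar\Lambda+\lambda$. A round of depth $j\ge2$ is controlled by $j-1$ disjoint layers, so its width is now $O(\sqrt{(\bar\Lambda+\lambda)/j})$. The first $i_0+2$ layers of a stack therefore contribute
$$O\Big(D\sqrt{i_0(\bar\Lambda+\lambda)}\Big)=\widetilde O\big(dL^{1/4}\sqrt{\bar\Lambda}\big).$$
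This replaces $d\sqrt L$ in the proof of Theorem 5.3. ∎

## 6 A Matching Lower Bound

In this section $d$, $L$ and $\Lambda$ are free parameters, and $\widetilde O,\widetilde\Omega$ hide powers of $\log(2d\Lambda)$.

**Theorem 6.1.** Let $d\ge2$ and $1\le L\le d$ be integers, and let $\Lambda\ge1$. There are a horizon $T_0=\widetilde O((dL+\Lambda)^2)$ and a class $\mathcal F$ with two actions such that
$$\log|\mathcal F|=\widetilde O(L),\qquad\sup_{\epsilon>0}d_{\rm eluder}(\mathcal F,\epsilon)=\widetilde O(d),$$
and the following holds. For every $T\ge T_0$ and every algorithm, some environment satisfies Assumptions 2.1 and 2.2, has $\sum_{t\le T}\sigma_t^2\le\Lambda$ surely, and forces
$$\mathrm{Regret}(T)\ge\widetilde\Omega\big(\mathfrak R(d,L,\Lambda)\big)$$
with probability at least $1/3$.

*Proof sketch.* A bonus is hidden in one of $n$ phases. Finding it takes $\Omega(n)$ trials, but the natural class has eluder dimension about $n$. We add two small perturbations that would identify the bonus from noiseless data. The first reduces the eluder dimension at large scales, and the second reduces it at small scales. Both depend on nuisance parameters, chosen so that Bernoulli noise of small total variance makes them uninformative about the bonus. The full proof is in Appendices E and F. ∎

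## 7 Conclusion

We have determined, up to logarithmic factors, how the eluder dimension, the size of the class and a total variance budget jointly govern worst case regret. A single algorithm attains this rate without any knowledge of the variances whenever $\Lambda\ge\sqrt L$. We do not know whether the term $d\sqrt L$ is necessary for smaller unknown $\Lambda$.

The results are statistical. The algorithm enumerates exponentially many experts, and its bound has higher powers of $\log(T/\delta)$ than that of [7]. The lower bound uses adaptively chosen contexts, so better rates may hold for i.i.d. contexts.

## Appendix A: Supporting Results

We use three classical facts.

**Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

**Chernoff bounds.** Let $X$ be a sum of independent indicators with mean $m$. Then $\mathbb P(X\le m/2)\le e^{-m/8}$, and $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge6m$. If $m\le1$, then $\mathbb P(X>x)\le1/(x+1)!\le2^{-x}$ for integers $x\geq 0$.

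**Electrical networks.** Adding an edge $ab$ to a connected graph multiplies its number of spanning trees by $1+R_{\rm eff}(a,b)$, where $R_{\rm eff}$ is the effective resistance before the addition. Every function $\varphi$ on the vertices satisfies
$$(\varphi(a)-\varphi(b))^2\le R_{\rm eff}(a,b)\sum_{\text{edges }xy}(\varphi(x)-\varphi(y))^2.$$

We also need a standard form of soft covering [4, 13].

**Lemma A.1.** Let $(b,Y)$ be finitely valued with mutual information $J$. Let $b_1,\dots,b_M$ be independent copies of $b$, where $M\ge10^4e^{200(J+1)}$. Then the expected total variation distance between $\frac1M\sum_wP_{Y|b=b_w}$ and $P_Y$ is at most $0.01$.

*Proof.* Let $\mathsf L(b,y)=P(y\mid b)/P_Y(y)$ and $\tau=200(J+1)$. The expected distance is $\frac12\mathbb E|\frac1M\sum_w\mathsf L(b_w,Y')-1|$, where $Y'\sim P_Y$ is independent of the $b_w$. Split $\mathsf L$ according to whether it exceeds $e^\tau$, and center each part given $Y'$.

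The lower part has conditional variance at most $e^\tau$, so it contributes at most $\frac12\sqrt{e^\tau/M}\le0.005$. The upper part contributes at most $\mathbb P(\log\mathsf L(b,Y)>\tau)$. The negative part of $\log\mathsf L(b,Y)$ has mean at most $\mathbb E[1/\mathsf L(b,Y)]\le1$, so its positive part has mean at most $J+1$. Markov's inequality bounds this probability by $0.005$. ∎

## Appendix B: Proofs of Section 3

**Proof of Lemma 3.1.** Each element $t$ after the first has a witness $g=f-f'$ with $|g(z_t)|>2\max\{\|g\|_{S\cap[t-1]},\alpha\}$. Round this maximum up to a power of two $\epsilon$. Then $\|g\|_{S\cap[t-1]}\le\epsilon<|g(z_t)|\le1$, so $\epsilon\in\mathcal D\setminus\{1\}$. The elements sharing a value of $\epsilon$ form an $\epsilon$-eluder sequence. Hence each of the $\log_2T$ values is used at most $d$ times. ∎

**Proof of Lemma 3.2.** The singletons $\{f(z_t)\}$ give the bound $\log|\mathcal F|$.

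For the other bound, start from $S=\emptyset$ and add $t$ whenever $S$ does not control $z_t$. Then $|S|\le D$, and after the update $S$ controls $z_t$. A rule is indexed by $q\in\{0,\alpha^2,\dots,1\}^D$. At round $t$ it keeps the functions that are within $\alpha^2/2$ of $q_i$ at the $i$-th element of the updated $S$, for every $i\le|S|$. It announces the closed convex hull of their values at $z_t$, or $\{0\}$ if it keeps none.

Two kept functions satisfy $\|f-f'\|_S\le\sqrt T\alpha^2\le\alpha$, so the interval has length at most $2\alpha$. Rounding the values of $f$ on the final set $S$ gives a rule that always keeps $f$. ∎

**Proof of Lemma 3.3.** Put $\vartheta=\rho^2/(8a)\ge\tau$. If $t\in S_{\nu,j}\cap[n]$ and $|\Delta_t^f|>\vartheta$, let $h_t$ be the multiple of $\alpha^2$ nearest to $\Delta_t^f$. Set all other entries of $h$ to zero.

Each retained entry has $\phi_\tau(\Delta_t^f)\ge\vartheta/2$, so $\|h\|_0\le2a/\vartheta=16a^2/\rho^2$. Each discarded entry has $(\Delta_t^f)^2\le2\vartheta\,\phi_\tau(\Delta_t^f)$, so the discarded entries have Euclidean norm at most $\sqrt{2\vartheta a}=\rho/2$. The rounding errors have norm at most $\sqrt T\alpha^2/2\le\rho/2$. Therefore the sparse expert $(\rho,h)$ covers $f$ through $n$.

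On an active round $t$, any two functions admitted by this expert are within $2\rho$ on $S_{\nu,j}\cap[t-1]$, and that set controls $z_t$. Thus $I_t^e$ has length at most $4\rho$, which gives the bound on $|u_t^e|$. ∎

## Appendix C: Proofs of Section 4

**Proof of Lemma 4.1.** Each of $\nu,j,\rho$ has at most $2T$ values, and at most $(2T^3)^k$ vectors $h$ have $\|h\|_0=k$. Hence
$$\sum_e\exp(-c(e))\le(2T)^2e^{-\lambda}+(2T)^3e^{-\lambda}\sum_{k\ge0}(2T^3e^{-\lambda})^k\le(2T)^4e^{-\lambda}.$$
An expert has at most $3(3+|\mathcal D|)\le(2T)^3$ bets, so $W_0\le(2T)^7e^{-\lambda}=\delta$.

The forecast comes from the fixed point argument of [11]. Represent it by $p=(\mu,\mu^2+v)$ in the compact convex set $\mathcal K=\{(\mu,q):\mu^2\le q\le\mu\}$. This set contains $(r,r^2)$ for every $r\in[0,1]$. For each bet, $K_t-1$ is a linear combination of
$$r-\mu\qquad\text{and}\qquad(r-\mu)^2-v=(r^2-q)-2\mu(r-\mu),$$
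with coefficients continuous in $p$. Thus $W_t-W_{t-1}=\langle G(p),(r,r^2)-p\rangle$ for a continuous map $G$.

By Brouwer's theorem, $p\mapsto\Pi_{\mathcal K}(p+G(p))$ has a fixed point, where $\Pi_{\mathcal K}$ is Euclidean projection. At that point $\langle G(p),p'-p\rangle\le0$ for all $p'\in\mathcal K$. ∎

**Proof of Lemma 4.2.** Fix a bet and write $c=c(e)$. Lemma 4.1 gives $\prod_{t\le n}K_t\le e^c$. The process $\prod_{t\le n}K_t^{-1}/\mathbb E_t[K_t^{-1}]$ is a nonnegative martingale, so it stays below $e^c$ except with probability $e^{-c}$. These failure probabilities sum to $W_0\le\delta$. Let $\mathcal E$ be the event that none of the failures occurs. On $\mathcal E$,
$$\sum_{t\le n}-\log\mathbb E_t[K_t^{-1}]\le2c.\tag{5}$$

Since $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$,
$$\mathbb E_t[1/K_t^\eta]\le\Big(1+\frac{\eta^2s_t^2v_t}2\Big)\Big(1-\eta s_t\Delta_t^\star+\frac{\eta^2s_t^2w_t}2\Big)\le\exp\Big(-\eta s_t\Delta_t^\star+\frac{\eta^2s_t^2(v_t+w_t)}2\Big).$$
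Together with (5), this proves (3).

Next let $x=K_t^\pm-1$. Then $|x|\le1/4$, $x^2\le s_t^2(y_t^2+v_t)/16$, and $1/(1+x)\le1-x+\frac43x^2$. Therefore
$$\mathbb E_t[1/K_t^+]\le1-s_t^2(w_t-2v_t)/6,\qquad\mathbb E_t[1/K_t^-]\le1-s_t^2(v_t-2w_t)/6 .$$
Together with (5), this proves (4). ∎

**Proof of Lemma 4.3.** Let $e$ cover $f_\star$ through $n$, and write $u_t=u_t^e$, $c=c(e)$ and $U=U_n(e)$. Coverage implies $u_t\Delta_t^\star\ge u_t^2$.

Let $\Phi$ be the left side of (1). The second stake satisfies $\Phi\le\sum s_t\Delta_t^\star$ and $\sum s_t^2v_t\le\Phi$. By (3) with $\eta=1/3$ and by (4),
$$\Phi\le(3\Phi+12c)/6+6c.$$
This gives (1).

Some sparse expert with $h=0$ has the same active set as $e$ and has cost $\lambda$. Applying (4) to its first stake gives $\sum_{t\in A(e)\cap[n]}(v_t+w_t)\le12U$. The third stake of $e$ vanishes outside $A(e)$ and satisfies $s_t\Delta_t^\star\ge|u_t|-\alpha$. Since $\lambda\le U\le\lambda T$, an available $\eta$ lies between $\sqrt{c/(2U)}$ and $\sqrt{c/U}$. Then (3) gives
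$$\sum_{t\le n}|u_t|\le1+6\sqrt{cU}+2\sqrt{2cU}\le10\sqrt{cU}.$$
This is (2), so $f_\star\in\mathcal G_{n+1}$.

Finally, take an always active cover expert that covers $f_\star$. By (1) it has $\sum u_t^2\le32H$, and $|\Delta_t^\star|\le|u_t|+2\alpha$. Hence $\sum w_t\lesssim\Lambda+H$. Inequality (4) for its first stake gives the same bound for $\sum v_t$. We conclude using $\nu_t\le2(v_t+\alpha)$. ∎

## Appendix D: Proofs of Section 5

In both proofs we fix a stack $\nu$, a time $n$, and $f,f'\in\mathcal G_{n+1}$. We write $g=f-f'$, $S_j=S_{\nu,j}\cap[n]$ and $A_j=A_{\nu,j}$.

**Proof of Proposition 5.1.** Let $n+1$ be the round in question and $\nu=\nu_{n+1}$. All sums are restricted to rounds $t\le n$ in stack $\nu$. On these rounds $v_t+\alpha\le\nu$, so the summand in (1) is at least $\phi_\nu(u_t^e)$.

*Step 1: finding a good layer.* Apply (1) to always active cover experts for $f$ and $f'$. Since $\phi_\nu$ is $1$-Lipschitz,
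$$\sum_t\big(\phi_\nu(\Delta_t^f)+\phi_\nu(\Delta_t^{f'})\big)\le2(16H+2)\le36H.\tag{6}$$
Some layer $S_j$ with $1\le j\le m$ contributes at most $a=36H/m$ to this sum. Put
$$\rho_0=\sqrt{8a\nu}+\sqrt H/m,$$
so that $\rho_0\ge\alpha$ and $a\le36\sqrt H\rho_0$.

On $S_j$, the entries of $\Delta^f$ of size at most $\nu$ have squared $\ell_2$ norm at most $2a\nu$. The other entries have $\ell_1$ norm at most $2a$. The same holds for $f'$, so $\|g\|_{S_j}\lesssim a+\sqrt{a\nu}$. By control,
$$|g(z_t)|\lesssim\sqrt H\rho_0\qquad\text{for }t\in E:=S_{m+1}\cup\dots\cup S_{2m}\subseteq A_j.\tag{7}$$

*Step 2: bounding $\|g\|_E^2$.* If $|g(z_t)|\le20\rho_0$, then $g(z_t)^2\le(\nu+20\rho_0)\phi_\nu(g(z_t))$. By (6), these rounds contribute $O(H(\nu+\rho_0))$.

Every other round of $E$ has $|g(z_t)|\in(10\rho,20\rho]$ for some $\rho\in\mathcal D$. By (7), $\rho_0<\rho\lesssim\sqrt H\rho_0$. Let $n_\rho$ count the rounds with a given $\rho$.

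Apply Lemma 3.3 with $\tau=\nu$ to $f$ and $f'$. Both resulting experts have cost $O(\lambda H\rho_0^2/\rho^2)$. On each counted round, $|\Delta_t^f|$ or $|\Delta_t^{f'}|$ exceeds $5\rho$, so one of the two experts has $|u_t^e|>\rho$. By (1), $n_\rho\phi_\nu(\rho)\lesssim\lambda H\rho_0^2/\rho^2$. Hence
$$n_\rho\rho^2\lesssim\lambda H\frac{\rho_0^2}{\rho^2}(\nu+\rho)\le\lambda H(\nu+\rho_0).$$
Summing over at most $\lambda$ values of $\rho$ gives $\|g\|_E^2\lesssim\lambda^2H(\nu+\rho_0)$.

*Step 3: the current round.* Each of the $m$ layers in $E$ controls $z_{n+1}$. Using the one on which $g$ has the smallest norm,
$$g(z_{n+1})^2\lesssim\lambda^2H(\nu+\rho_0)/m+\alpha^2.$$
Substituting $\rho_0$ and using $\alpha\le1/m$ proves the proposition. ∎

**Proof of Proposition 5.2.** Let $U_i=\lambda+\sum_{t\in A_i}v_t$. This is nonincreasing in $i$, and $U_0\le\lambda T$.

*Step 1: a bound at every scale.* Let $i\ge0$ and $m\ge1$ with $i+m\le T$. Apply (2) to cover experts for $f$ and $f'$ with active set $A_i$. This gives
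$$\sum_{t\in A_i\cap[n]}\big(|\Delta_t^f|+|\Delta_t^{f'}|\big)\le24\sqrt{HU_i}.$$
Some layer $S_j$ with $i<j\le i+m$ contributes at most $a=24\sqrt{HU_i}/m$. For any $\rho\in\mathcal D$, Lemma 3.3 with $\tau=0$ and condition (2) give
$$\rho\cdot\#\{t\in A_j\cap[n]:|\Delta_t^f|>5\rho\}\le10\sqrt{\lambda(1+16a^2/\rho^2)U_i}.$$
Since $A_{i+m}\subseteq A_j$,
$$\rho^2\cdot\#\{t\in A_{i+m}\cap[n]:|\Delta_t^f|>5\rho\}\lesssim(\rho+a)\sqrt{\lambda U_i}.\tag{8}$$
The same holds for $f'$. Moreover $\|g\|_{S_j}\le a$ and $a\ge\alpha$, so
$$|g(z_t)|\le2a\qquad\text{for }t\in A_{i+m}\cap[n].\tag{9}$$

*Step 2: the forecast variances contract with depth.* On $\mathcal E$ we may apply (8) with $f=f'=f_\star$ and $n=T$. Rounds with $|\Delta_t^\star|\le5\alpha$ contribute $O(1)$ to $\sum_t(\Delta_t^\star)^2$. Grouping the others by $|\Delta_t^\star|\in(5\rho,10\rho]$ gives
$$\sum_{t\in A_{i+m}}(\Delta_t^\star)^2\lesssim\lambda^{3/2}(1+a)\sqrt{U_i}.$$
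Apply (4) to the first stake of an expert with cost $\lambda$ and active set $A_{i+m}$. For a universal constant $C\ge1$,
$$U_{i+m}\le2\Lambda+C\lambda^{3/2}\sqrt{U_i}+C\lambda^{3/2}\sqrt H\,U_i/m.$$
This also holds when $i+m>T$, because then $U_{i+m}=\lambda$.

Take $m_0=\lceil4C\lambda^{3/2}\sqrt H\rceil$. Since $C\lambda^{3/2}\sqrt{U_i}\le C^2\lambda^3+U_i/4$,
$$U_{i+m_0}\le2\Lambda+C^2\lambda^3+U_i/2 .$$
Iterating up to $i_0=m_0\log_2T$ gives $U_{i_0}\lesssim\Lambda+\lambda^3$.

*Step 3: the current round.* Let round $n+1$ lie in stack $\nu$ at depth greater than $i_0+2m$. Use Step 1 with $i=i_0$.

Rounds with $|g(z_t)|\le10\alpha$ contribute at most $100\alpha\le100a$ to $\|g\|^2_{A_{i_0+m}\cap[n]}$. By (9), every other round in this set has $|g(z_t)|\in(10\rho,20\rho]$ for some $\rho\in\mathcal D$ with $\rho\le a$. On such a round $|\Delta_t^f|$ or $|\Delta_t^{f'}|$ exceeds $5\rho$. Summing (8) over these values of $\rho$ gives
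$$\|g\|^2_{A_{i_0+m}\cap[n]}\lesssim\lambda^{3/2}a\sqrt{U_{i_0}}.$$
The $m$ layers $S_{i_0+m+1},\dots,S_{i_0+2m}$ are disjoint subsets of this set, and each controls $z_{n+1}$. Therefore
$$g(z_{n+1})^2\lesssim\lambda^{3/2}\sqrt H\,U_{i_0}/m^2.$$
Step 2 completes the proof. ∎

## Appendix E: Proofs of Section 6

The notation in Appendices E and F is independent of Sections 3–5.

Multiplying all rewards by $c\in(0,1]$ multiplies regret by $c$ and variance by $c^2$. It leaves $\sup_\epsilon d_{\rm eluder}$ unchanged. It is therefore enough to achieve total variance $\widetilde O(\Lambda)$. We treat three cases:

- **(A)** $\Lambda\ge dL$;
- **(B)** $d\le\Lambda\le dL$;
- **(C)** $\Lambda=L$.

Case (C) also covers $L\le\Lambda\le d$. After scaling by $\sqrt{\Lambda/L}$, it covers $\Lambda\le L$.

### E.1 The Function Classes

There is an idle context at which all rewards are zero. Every other context $x\in\mathcal X_0$ has a *phase* $i(x)\in[n]$. A function is indexed by $\pi=(u,\theta,w)\in[n]\times\Theta\times[M]$ and is given by
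$$f_\pi(x,\mathrm{safe})=\frac\nu4+\frac\gamma2,\qquad f_\pi(x,\mathrm{risky})=\gamma\mathbf 1\{u=i(x)\}+\psi(x,u,\theta)+\frac{\nu+\beta\,b(x,\pi)}4 .$$
We call the term $\gamma\mathbf 1\{u=i(x)\}$ the *bonus*. The table $b$ has independent Bernoulli$(p)$ entries, where $p=L/(2d)$.

Let $I$ be the mutual information between one such bit $b$ and $Y\sim\mathrm{Bernoulli}(\nu+\beta b)$. Set $M=\lceil10^4e^{200(nI+1)}\rceil$.

**Case (A).** Take $n=\lceil\Lambda\rceil$, $\mathcal X_0=[n]$, $\Theta$ a singleton and $\psi=0$. Set
$$\gamma=\tfrac14\sqrt{dL/\Lambda},\qquad\nu=\tfrac14,\qquad\beta=\gamma/\sqrt L,\qquad\epsilon_0=2\gamma .$$

**Cases (B) and (C).** In (B) put $R_0=(dL/\Lambda)^{1/4}$ and $\nu=1/(4R_0^3)$. In (C) put $R_0=L^{1/4}$ and $\nu=0$. In both cases $1\le R_0\le L^{1/4}$. Define
$$h=\lceil\log_2(100d)\rceil,\qquad\kappa=C_1h^2,\qquad R=\lceil16\kappa R_0\rceil .$$
Let $Q$ be a prime between $100Rd/R_0^2$ and twice that number, and put $n=LQ$. The universal integer $C_1$ is chosen large enough that
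$$100\,n^2Q^h\le2^\kappa.\tag{10}$$
This is possible because $\log Q=O(h+\log C_1)$. We have $Q\ge100R$, $d\le RQ=\widetilde O(d)$, and $dL/R_0\le n=\widetilde O(dL/R_0)$. Set
$$\gamma=\frac14,\qquad\beta=\frac1{2R\sqrt L},\qquad\epsilon_0=\frac{\kappa+3}{4R}\le\frac1{16}.$$

Divide the phases into $L$ consecutive *blocks*, and identify each block with the field $\mathbb F_Q$. The parameter $\theta=(\theta_1,\dots,\theta_L)$ is a list of polynomials over $\mathbb F_Q$ of degree less than $h$. Draw two further tables with independent uniform entries,
$$\chi(u,\ell,j)\in\mathbb F_Q,\qquad\zeta(u,i)\in\{1,2\}\qquad(u,i\in[n],\ \ell\in[L],\ j\in[R]).$$
The pair $(u,\theta)$ places $R$ *marks* in each block. Mark $j$ of block $\ell$ is at position $\theta_\ell(j)+\chi(u,\ell,j)$. Let $N_i(u,\theta)$ be the number of marks at phase $i$.

A context consists of a phase $i$ and, for every earlier block $\ell$, a set $J_\ell\subseteq[R]$ of size $h$ together with a position for each $j\in J_\ell$. We call $(u,\theta)$ *consistent* with the context if its marks with these indices occupy these positions. For $i=i(x)$, define
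$$\psi(x,u,\theta)=\begin{cases}\frac14\big(1-(1-1/R)^{N_i(u,\theta)}\big)&\text{if }(u,\theta)\text{ is consistent with }x,\\[2pt](\kappa+\zeta(u,i))/(4R)&\text{otherwise.}\end{cases}$$

For fixed $u$, $i$ and $\theta_\ell$, the count $N_i$ is Binomial$(R,1/Q)$. By (10) and a union bound, all counts are at most $\kappa$ with probability at least $0.99$. On this event $0\le\psi\le\epsilon_0-\beta/4$.

**Gaps.** In all three cases $\psi+\beta/4\le\gamma/4$. The risky action is therefore optimal exactly in phase $u$, and a wrong action costs at least $\gamma/4$. In all three cases $\gamma n\gtrsim\mathfrak R(d,L,\Lambda)$.

**Sizes.** We claim that
$$nI=\widetilde O(L),\qquad V:=L+n\nu+np\beta=\widetilde O(\Lambda).\tag{11}$$
If $\nu>0$, bounding relative entropy to Bernoulli$(\nu)$ by the $\chi^2$ divergence gives $I\le2p\beta^2/\nu$. If $\nu=0$, bounding $I$ by the entropy of $Y$ gives $I\le p\beta\log(e/(p\beta))$.

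- In (A), $nI\le4n\gamma^2/d\le L$ and $V=O(\Lambda)$.
- In (B), $nI\le nR_0/d=\widetilde O(L)$ and $n\nu=\widetilde O(dL/R_0^4)=\widetilde O(\Lambda)$. Also $\beta\le\nu$, because $R_0^2\le\sqrt L$.
- In (C), $np\beta=\widetilde O(L^{3/2}/R_0^2)=\widetilde O(L)$.

This proves (11). In (B) and (C) we also have $|\Theta|=Q^{hL}$ and $|\mathcal X_0|\le nQ^{2hL}\le2^{2\kappa L}$. In every case, then,
$$\log\big(|\mathcal X_0|\,n\,|\Theta|\,M\big)=\widetilde O(L),\qquad\epsilon_0^2/\beta^2=\widetilde O(L).\tag{12}$$

In (A), all differences between functions are smaller than $\epsilon_0$. Lemmas F.2 and F.3 below therefore show that, in all three cases, the class has eluder dimension $\widetilde O(d)$ at every scale. This holds together with the bound on the counts with probability at least $0.97$ over the tables.

### E.2 The Environment

Draw $\pi$ uniformly and set $f_\star=f_\pi$. There are $n$ phases of $n$ rounds each, so $T_0=n^2$. All later rounds are idle. During phase $i$ the environment repeats one context $x^{(i)}$ until the learner plays risky, and it is idle for the rest of the phase.

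The safe reward is deterministic. The risky reward is
$$\gamma\mathbf 1\{u=i\}+\tfrac14Z_i+\tfrac14Y_i,$$
where $Y_i\sim\mathrm{Bernoulli}(\nu+\beta b(x^{(i)},\pi))$ is drawn afresh. In (A), $x^{(i)}=i$ and $Z_i=0$.

In (B) and (C), each mark of $(u,\theta)$ *fires* independently with probability $1/R$, and $Z_i$ indicates that some mark at phase $i$ fires. After block $\ell$, form $J_\ell$ from the indices of its firing marks. If there are fewer than $h$, add the smallest unused indices. If there are more, keep the $h$ smallest and call this an *overflow*. The contexts of later blocks list $J_\ell$ and the true positions of those marks. An overflow occurs in some block with probability at most $L2^{-h}\le0.01$.

The true parameter is consistent with every context shown. For fixed $\pi$, the firings at phase $i$ are independent of everything the learner has seen before. Hence the rewards have conditional mean $f_\pi$, and they lie in $[0,1]$.

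The risky variance in phase $i$ is at most $V_i=N_i/R+\nu+\beta b(x^{(i)},\pi)$, with $N_i=0$ in (A). Averaging over the tables as well, $\mathbb E\sum_iV_i\le V$. We let the environment become permanently idle before any phase that would take $\sum_iV_i$ above $100V$. By (11), the total variance is then surely $\widetilde O(\Lambda)$. This stopping event has average probability at most $0.01$ and does not depend on the learner.

### E.3 The Regret

Generate all contexts and noise variables in advance, ignoring the stopping rule. The *record* consists of the indices of the firing marks and the positions of the marks in every $J_\ell$. It is empty in (A). The record determines the contexts, and if there is no overflow it also determines every $Z_i$.

The values of a uniform polynomial of degree less than $h$ at $h$ distinct points are independent and uniform. So, for any fixed tables, the record is independent of $u$.

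Given $u$, $\theta$ and the record, $w$ remains uniform. Over the random table $b$, the $M$ vectors $(b(x^{(i)},u,\theta,w))_{i\le n}$ are independent, with independent Bernoulli$(p)$ entries. Define an *ideal experiment* by replacing $(Y_i)$ with i.i.d. Bernoulli$(\nu+p\beta)$ variables independent of everything else. By Lemma A.1, the real and ideal laws of $(u,\theta,\text{record},Y)$ have expected total variation distance at most $0.01$.

By Markov's inequality, with probability at least $0.8$ over the tables, this distance and the stopping probability sum to at most $0.1$. Fix tables that have this property and those of Section E.1. This choice does not depend on the algorithm.

Now run any algorithm in the ideal experiment with the bonus deleted, computing each $Z_i$ from the recorded marks. This run is independent of $u$. With probability at least $1/2$, phase $u$ is not among the first $\lfloor n/2\rfloor$ phases in which it plays risky.

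Restoring the bonus changes nothing until the algorithm plays risky in phase $u$. On the event above, one of two things therefore happens:

- the algorithm plays safe in all $n$ rounds of phase $u$;
- the algorithm plays risky in at least $\lfloor n/2\rfloor$ other phases.

In both cases its regret is at least $\lfloor n/2\rfloor\gamma/4\gtrsim\mathfrak R(d,L,\Lambda)$. In the real experiment this happens with probability at least $1/2-0.1-0.01>1/3$. Some fixed $\pi$ attains at least this probability, which proves Theorem 6.1. ∎

## Appendix F: Eluder Lemmas

**Lemma F.1.** An $\epsilon$-eluder sequence whose pairs involve $N$ functions has length at most $5N\log(eN)$.

*Proof.* Let the length be $k$ and put $g_i=f_i-f_i'$. Since $\sum_j\sum_{i>j}g_i(z_j)^2\le k\epsilon^2$, at least $k/2$ indices $j$ satisfy $\sum_{i>j}g_i(z_j)^2\le2\epsilon^2$. Call these indices good.

Build a graph on the $N$ functions by inserting the edges $\{f_j,f_j'\}$ in decreasing order of $j$. At most $N$ insertions join two components. Any other good edge has effective resistance at least $1/2$ before its insertion, as the test function $f\mapsto f(z_j)$ shows. It therefore multiplies the number of maximal spanning forests by at least $3/2$. That number never decreases and is at most $N^N$. Hence $k/2\le N+N\log N/\log(3/2)$. ∎

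For the classes of Appendix E, every point of an eluder sequence is a risky action at a context in $\mathcal X_0$. These contexts are distinct, because an eluder sequence cannot repeat a point.

**Lemma F.2 (Small scales).** With probability at least $0.99$, every $\epsilon$-eluder sequence with $0<\epsilon\le\epsilon_0$ has length $\widetilde O(d)$.

*Proof.* Condition on all tables except $b$. Put $\Gamma=\log(|\mathcal X_0|\,n\,|\Theta|\,M)$ and
$$k=\lceil128(\Gamma+\epsilon_0^2/\beta^2)/p\rceil .$$
By (12), $k=\widetilde O(d)$.

Fix $k$ distinct contexts and a forest with $k$ edges on the parameter set. Count the combinations of a context and an edge at which the two risky means differ by at least $\beta/8$. Expose the bits $b$ from the roots of the forest outward. The two values of a child's bit give differences that are $\beta/4$ apart, so each combination is counted with conditional probability at least $p$.

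The count thus dominates Binomial$(k^2,p)$, and it exceeds $k^2p/2$ except with probability $e^{-k^2p/8}\le e^{-16k\Gamma}$. There are at most $e^{2k\Gamma}$ choices of contexts and forest. With probability at least $0.99$, every such count exceeds $k^2p/2\ge64k\epsilon_0^2/\beta^2$.

Suppose an $\epsilon$-eluder sequence has length greater than $k+10k\log(2ek)$. By Lemma F.1, the pairs after its first $k$ points involve at least $2k$ functions, so they contain a forest with $k$ edges. Each of these pairs differs by at least $\beta/8$ on at most $64\epsilon_0^2/\beta^2$ of the first $k$ contexts. This contradicts the count. ∎

**Lemma F.3 (Large scales).** In cases (B) and (C), let $k=256\kappa RQ=\widetilde O(d)$. With probability at least $0.98$, all counts $N_i$ are at most $\kappa$ and no $\epsilon$-eluder sequence with $\epsilon>\epsilon_0$ has length $18k$.

*Proof.* Call a family of pairs $(u_a,u_a')\in[n]^2$ *separated* if the $u_a$ are distinct and no $u_a$ equals any $u'_{a'}$. We first establish two properties of the tables.

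*Property 1.* For every set $W$ of $k$ phases and every separated family of $k$ pairs, at least $k^2/4$ combinations $(i,a)$ with $i\in W$ have $\zeta(u_a,i)\ne\zeta(u_a',i)$.

For a fixed choice, these $k^2$ events are independent and each has probability $1/2$. So the property fails with probability at most $n^{3k}e^{-k^2/16}\le0.005$.

To state the second property, fix a context $x$ and a set $W$ of $k$ phases in blocks earlier than that of $x$. For each $u$, consistency with $x$ determines the polynomials of those blocks by interpolation. Let $\mathcal M_x(u)$ be the resulting set of marked phases. Call $(u,u')$ *distant* for $(x,W)$ if at least $8R^2$ phases $i\in W$ have $\zeta(u,i)\ne\zeta(u',i)$ and lie in exactly one of $\mathcal M_x(u)$ and $\mathcal M_x(u')$.

*Property 2.* If all counts are at most $\kappa$, then for every such $(x,W)$, every separated family of $k/8$ pairs contains a distant pair.

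Fix $u\ne u'$ and condition on the table entries of $u'$. Let $W'=\{i\in W:\zeta(u,i)\ne\zeta(u',i)\}$. Call the marks of $u$ with indices outside the sets $J_\ell$ *free*. Each earlier block has between $R/2$ and $R$ free marks, and their positions are independent and uniform. Consider three events:

1. $|W'|\ge k/4$.
2. At most $k/16$ free marks land in $W$. Their expected number is at most $kR/Q\le k/100$.
3. If $|W'\setminus\mathcal M_x(u')|\ge k/8$, then at least $kR/(32Q)=8\kappa R^2$ free marks land in that set. Their expected number is then at least $kR/(16Q)$.

By the Chernoff bounds and (10), all three hold except with probability
$$e^{-k/16}+2^{-k/16}+e^{-2\kappa R^2}\le n^{-40}.$$

Suppose they hold and all counts are at most $\kappa$. If $|W'\setminus\mathcal M_x(u')|\ge k/8$, the marks in event 3 occupy at least $8R^2$ phases. Otherwise $|W'\cap\mathcal M_x(u')|\ge k/8$. In that case at least $k/8-k/16-Lh\ge k/32\ge8R^2$ of these phases lie outside $\mathcal M_x(u)$. Either way the pair is distant.

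In a separated family, these events are independent across pairs once we condition on the entries of all the $u_a'$. Since $|\mathcal X_0|\le2^k$, Property 2 fails with probability at most $2^k\,n^k\,n^{k/4}\,n^{-5k}\le0.005$.

Now assume both properties and the bound on the counts. Suppose there is an $\epsilon$-eluder sequence of length $18k$ with $\epsilon>\epsilon_0$.

*Step 1: extracting a separated family.* Apart from the bonus, two risky means differ by at most $\epsilon_0\le1/16$. So each pair differs in the bonus at its own context, and $\epsilon<5/16$. Order each pair so that $u_a$ is the phase of its own context and $u_a'\ne u_a$.

Where two functions differ in the bonus, they differ by at least $3/16$. A pair can do so on at most two earlier contexts, since $3\cdot 3^2>5^2$. Hence each phase occurs at most three times, and we may pass to a subsequence of length $6k$ with distinct phases.

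Among its first $3k$ contexts, call the $k$ with the smallest phases *early* and the $k$ with the largest phases *late*. Since $k\ge Q$, every early context lies in an earlier block than every late context.

For the last $3k$ pairs, the directed graph with arcs $u_a\to u_a'$ has no loops and has out-degree at most one. It is therefore $3$-colorable. Keeping $k$ pairs whose $u_a$ share a color gives a separated family.

*Step 2: few disagreements.* Say that a pair *disagrees* at a context if its two values of $\psi$ differ by at least $1/(4R)$. Since $\beta/4\le1/(8R)$, the risky means then differ by at least $1/(8R)$, whether or not the bonuses agree. Each pair in our family therefore disagrees on at most $64R^2\epsilon^2<7R^2$ of the first $3k$ contexts.

Suppose $\zeta(u_a,i)\ne\zeta(u_a',i)$ at the phase $i$ of a context. By the definition of $\psi$, the pair disagrees there in each of the following situations:

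- (a) at least one member is inconsistent with the context;
- (b) exactly one member has a mark at $i$.

*Step 3: the contradiction.* Apply Property 1 to the late phases. By (a), at least $k^2/4-7R^2k\ge k^2/8$ combinations of a late context and a pair have both members consistent with the context. So some late context $x$ is consistent with both members of at least $k/8$ pairs.

Apply Property 2 to $x$ and the early phases. One of these pairs is distant. Both of its members are consistent with $x$, so their marks in the earlier blocks are given by $\mathcal M_x$. By (b), this pair disagrees on at least $8R^2$ early contexts, which contradicts Step 2. ∎
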